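# The Semi-parametric Personalized Instrumental Variable Estimator: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Zhu, Zhang and Lin (2024) estimate a personalized dose-response function by dimension reduction followed by kernel smoothing. Their main theorem (Theorem 3) asserts that the matrix inverted by the estimator has a bounded inverse, and that the estimator attains an ordinary nonparametric regression rate. We cannot give a simpler proof at full strength, because the theorem is false. For standard kernels and bandwidths, the smallest eigenvalue of that matrix tends to zero in every model the theorem covers. Moreover, its hypotheses guarantee no convergence rate for any estimator. We give a short proof of a corrected error bound that involves this eigenvalue. We also show that an added penalty makes the estimator consistent, and we repair the oracle theorem for the dimension reduction step.

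**Keywords:** completeness, ill-posed inverse problem, invalid instruments, Nadaraya-Watson estimator, SCAD

## 1. Introduction

When a treatment and a response share unmeasured causes, instrumental variables can identify the causal effect. In applications such as Mendelian randomization, however, some candidate instruments affect the response directly. Kang et al. (2016) handled these invalid instruments in a linear model by assuming that they are few. Luo et al. (2024) extended that approach to

$$Y=g(T,\gamma_0^\top X)+\epsilon,\qquad E(\epsilon\mid X)=0,\tag{1}$$

where $Y$ is the response, $T$ is a scalar treatment, $X\in\mathbb R^p$ holds the candidate instruments, and $\gamma_0\in\mathbb R^{p\times d}$ is row-sparse. They call $g$ the personalized dose-response function and their estimator SPIVE. Their Theorem 3 derives a rate for SPIVE from a completeness assumption.

Recovering $g$ from (1) is known to be an ill-posed problem (Newey and Powell, 2003). The work closest to our negative results is that of Hall and Horowitz (2005) and Chen and Reiss (2011), whose minimax lower bounds depend on the degree of ill-posedness. A minimax bound lets the unfavorable model change with the sample size, so it does not by itself refute a rate claimed for each fixed model. We therefore construct fixed counterexamples. We then derive a corrected bound from a single quadratic identity and three elementary lemmas on kernel weights. No result of Luo et al. is used in our proofs.

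Section 2 states the original theorem, and Section 3 treats the dimension reduction step. Section 4 disproves all three conclusions of the theorem, and Section 5 gives the results that replace it. The lemmas are in Appendix A and the regularity conditions are in Appendix B.

## 2. A Review of SPIVE

The data are $n$ independent copies of $(Y,T,X)$, and all dimensions are fixed and known. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_S$ for the spectral norm, and $\|u\|_n=n^{-1/2}\|u\|$. Inside $\|\cdot\|_n$ or next to an $n\times n$ matrix, a random variable stands for the vector of its sample copies. Column spaces are denoted by $\mathcal S(\cdot)$ and supports by $\Omega(\cdot)$. Constants $C$ do not depend on $n$.

Let $\beta_T$ and $\beta_Y$ be bases of the smallest subspaces for which $T\perp\!\!\!\perp X\mid\beta_T^\top X$ and $E(Y\mid X)=E(Y\mid\beta_Y^\top X)$. Their dimensions are $d_T$ and $d_Y$. The standing assumptions of Luo et al. are that the variables are centered, $1\le d_T<p$, the support of $\gamma_0^\top X$ given $T=t$ is free of $t$, and $\mathcal S(\beta_T,\gamma_0)=\mathcal S(\beta_T,\beta_Y)$. We take $\gamma_0$ orthonormal and write $\mathcal S_{\rm PDRF}=\mathcal S(\gamma_0)$.

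Let $L_0$ index the nonzero rows of $\beta_T$ and $J_0$ the zero rows of $\gamma_0$. Let $q$ be the least number of nonzero entries of a nonzero vector in $\mathcal S(\beta_T)$. Put $U=(T,\gamma_0^\top X)$, $Z=(\beta_T,\gamma_0)^\top X$ and $m=d+d_T$.

**Assumption 1** $k:=|L_0\setminus J_0|<q/2$.

**Assumption 2** *If $f(U)$ is square integrable and $E\{f(U)\mid X\}=0$, then $f(U)=0$ almost surely.*

Initial estimators are assumed to satisfy

$$\|\widehat\beta_T-\beta_T\|+\|\widehat\beta_Y-\beta_Y\|=O_P(\delta_n),\qquad\delta_n=n^{-\min\{s,v\}},\quad s,v>0.$$

Section 3 turns them into an orthonormal estimator $\widehat\gamma$, and hence into estimates $\widehat U$ and $\widehat Z$.

The Nadaraya-Watson (NW) matrix of points $z_1,\dots,z_n$ with kernel $K$ and bandwidth $b$ has entries $K(\|z_i-z_j\|/b)/\sum_lK(\|z_i-z_l\|/b)$. Let $\mathbb K$ be the NW matrix of the $\widehat U_i$ with bandwidth $h$, and $\mathbb H$ that of the $\widehat Z_i$ with bandwidth $b$. For fixed $\tau>0$, SPIVE estimates $V_n=(g(U_1),\dots,g(U_n))^\top$ by a minimizer $\widehat V_n$ of

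$$\Psi(u)=\|\mathbb H(u-Y)\|_n^2+\tau\|(I-\mathbb K)u\|_n^2.$$

The quadratic part of $\Psi$ is $u^\top\mathbb Wu/n$, where

$$\mathbb W=\mathbb H^\top\mathbb H+\tau(I-\mathbb K)^\top(I-\mathbb K).$$

Let $\Lambda_n$ be the smallest eigenvalue of $\mathbb W$. At an independent copy $(\widetilde T,\widetilde X)$, the estimate of $g(\widetilde U)$ is $\widehat g=\sum_jw_j\widehat V_{n,j}$. Here the $w_j$ are the NW weights of the $\widehat U_j$ at $(\widetilde T,\widehat\gamma^\top\widetilde X)$ with bandwidth $h$. Put

$$\rho_n=h^2+(nh^{d+1})^{-1/2}+b^2+(nb^m)^{-1/2}+\delta_n.$$

Under these assumptions and (C.1)–(C.4), Theorem 3 of Luo et al. claims that

$$\text{(i) }\ 1/\Lambda_n=O_P(1),\qquad\text{(ii) }\ \|\widehat V_n-V_n\|_n=O_P(\rho_n),\qquad\text{(iii) }\ \widehat g-g(\widetilde U)=O_P(\rho_n).$$

We add one condition, (C.5): the kernel is Lipschitz, $K(0)>0$, and $\rho_n\to0$.

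## 3. Estimation of $\mathcal S_{\rm PDRF}$

For any matrix $D\ne0$, the product $\beta_TD$ has at least $q$ nonzero rows, all in $L_0$. Assumption 1 gives $q-k>k$. By compactness of the unit sphere, there is thus $c_0>0$ such that

$$\text{at least }k+1\text{ rows of }\beta_TD\text{ indexed by }L_0\cap J_0\text{ have norm at least }c_0\|D\|.\tag{2}$$

This is the majority argument of Kang et al. (2016). It implies $\mathcal S(\beta_T)\cap\mathcal S(\gamma_0)=\{0\}$, so that $\beta_Y=\beta_TA_0+\Gamma_0$ with $\mathcal S(\Gamma_0)=\mathcal S_{\rm PDRF}$.

It also gives Theorem 1 of Luo et al., which identifies $\mathcal S_{\rm PDRF}$. Suppose $\mathcal S(\gamma)\ne\mathcal S(\gamma_0)$ and $\mathcal S(\beta_T,\gamma)=\mathcal S(\beta_T,\gamma_0)$. Then $\dim\mathcal S(\gamma)\ge d$, so $\gamma=\beta_TD+\gamma_0B$ with $D\neq0$. By (2), $\gamma$ has more nonzero rows in $L_0$ than $\gamma_0$ has. Outside $L_0$, both have the nonzero rows of the common span. Hence $\gamma_0$ is strictly sparser.

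Luo et al. estimate $(A_0,\Gamma_0)$ by minimizing

$$\widehat s(A,\Gamma)=\|\widehat\beta_Y-\widehat\beta_TA-\Gamma\|^2+\sum_{i\in\mathcal I}\phi_\lambda(\|\Gamma_i\|),$$

where $\Gamma_i$ is the $i$th row, $\mathcal I\supseteq J_0$, $\lambda\to0$ and $\delta_n/\lambda\to0$. The SCAD penalty $\phi_\lambda(t)$ of Fan and Li (2001) is continuous and nondecreasing. It equals $\lambda t$ for $t\le\lambda$ and $\bar\phi=(a+1)\lambda^2/2$ for $t\ge a\lambda$, where $a>2$. The oracle estimator minimizes the first term subject to $\Gamma_i=0$ for $i\in J_0$.

Their Theorem 2 says that the two estimators agree with probability tending to one. For the global minimizer this can fail. Penalize all rows and take

$$\beta_T=(1,0,0)^\top,\quad\widehat\beta_T=(1,\delta_n,\delta_n)^\top,\quad\widehat\beta_Y=\beta_Y=(1,1,1)^\top,\quad\Gamma_0=(0,1,1)^\top.$$

Assumption 1 holds with $k=0$. Every $\Gamma$ near $\Gamma_0$ costs at least $2\bar\phi$, whereas $A=1/\delta_n$ and $\Gamma=(1-1/\delta_n,0,0)^\top$ cost only $\bar\phi$. A diverging bound on $A$ removes the problem. For related results in linear models, see Lin et al. (2023).

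**Theorem 1** *Under Assumption 1, with probability tending to one, the oracle estimator is the unique minimizer of $\widehat s$ subject to $\|A\|\le1/\lambda$. It lies within $O_P(\delta_n)$ of $(A_0,\Gamma_0)$.*

**Proof** By (2), the rows of $\beta_T$ in $J_0$ form a matrix of full column rank. The oracle is determined by least squares on these rows, which gives its uniqueness and its rate.

We work on events, of probability tending to one, on which the errors of $\widehat\beta_T$ and $\widehat\beta_Y$ are bounded by a deterministic $o(\lambda)$ sequence. Let $N=|\mathcal I\setminus J_0|$. The oracle is feasible and has value $N\bar\phi+o(\lambda^2)$. Let $(A,\Gamma)$ be a minimizer, with residual $Q=\widehat\beta_Y-\widehat\beta_TA-\Gamma$, and put $D=A_0-A$. Then $Q=O(\lambda)$, so

$$\Gamma=\Gamma_0+\widehat\beta_TD+O(\lambda).$$

Since $D=O(1/\lambda)$, we have $\Gamma_i=\Gamma_{0,i}+o(1)$ for $i\notin L_0$. Hence at least $N-k$ rows in $\mathcal I\setminus J_0$ pay the full penalty $\bar\phi$. If $\|D\|/\lambda$ exceeded a large constant, then by (2) so would $k+1$ rows in $J_0$. The total would be at least $(N+1)\bar\phi$, which is impossible.

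Thus $\Gamma=\Gamma_0+O(\lambda)$, and all $N$ rows in $\mathcal I\setminus J_0$ pay in full. The remaining terms of $\widehat s$ sum to $o(\lambda^2)$, so $Q=o(\lambda)$ and $\|\Gamma_i\|<\lambda$ for $i\in J_0$. If such a row were nonzero, stationarity would give $2\|Q_i\|=\lambda$, a contradiction. So $(A,\Gamma)$ meets the oracle constraint and pays the same penalty as the oracle. It is therefore the oracle. □

Let $\widehat\gamma$ be an orthonormal basis for the span of the leading $d$ left singular vectors of this estimate of $\Gamma_0$. That span varies smoothly near the rank-$d$ matrix $\Gamma_0$, and rotating the basis changes no kernel weight. We may therefore take $\|\widehat\gamma-\gamma_0\|=O_P(\delta_n)$. Section 5 uses this $\widehat\gamma$. Section 4 applies to any orthonormal $\widehat\gamma$, including the original one.

## 4. Limits of the regulation of the personalized dose-response function

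Assumption 2 makes the map $f\mapsto E\{f(U)\mid X\}$ injective, but it does not make the inverse continuous. Rapid oscillations in $T$ almost vanish under this map, and they refute (i).

**Theorem 2** *Under (C.1), (C.3) and (C.5), $\Lambda_n\to0$ in probability.*

**Proof** Let $\xi=\exp(\mathrm iT/\sqrt h)$ and $\mu=E(\xi\mid X)$. Since $T$ has a conditional density, the Riemann-Lebesgue lemma and bounded convergence give $E|\mu|^2\to0$. Apply Lemma 1 of Appendix A to $\mu$, and Lemma 2 to the real and imaginary parts of $\xi-\mu$. This gives

$$\|\mathbb H\xi\|_n\le C\|\mu\|_n+\|\mathbb H(\xi-\mu)\|_n=o_P(1).$$

The entry $\mathbb K_{ij}$ vanishes unless $|T_i-T_j|\le Ch$, so $\|(I-\mathbb K)\xi\|_n\le C\sqrt h$. Since $\|\xi\|_n=1$, we conclude that $\Lambda_n\le\|\mathbb H\xi\|_n^2+\tau\|(I-\mathbb K)\xi\|_n^2=o_P(1)$. □

This locates a gap in the original proof. Between their equations (36) and (37), Luo et al. assume without loss of generality that a certain sequence of functions converges. Oscillating functions such as $\xi$ need not have a convergent subsequence.

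We next show that (ii) and (iii) fail, whichever estimator is used. The Gaussian construction follows Chen and Reiss (2011). Using random signs to obtain a fixed unfavorable model is a classical device (Györfi et al., 2002, Chapter 3).

**Theorem 3** *Let $0<\alpha_n\to0$. There are models indexed by $\theta\in\{-1,1\}^{\mathbb N}$ with the following properties.*

*(a) They share $\beta_T$, $\beta_Y$ and $\gamma_0$, with $d=d_T=1$. They satisfy (1), the standing assumptions, Assumptions 1 and 2, (C.1) and (C.2).*

*(b) Fix any sequences of estimators of $V_n$ and $g(\widetilde U)$. For almost every $\theta$ under independent fair signs, neither the $\|\cdot\|_n$ error of the first nor the absolute error of the second is $O_P(\alpha_n)$.*

**Proof** Choose $n_1<n_2<\cdots$ with $\alpha_{n_j}\le2^{-j}/j$, and put $\sigma_j=5^{-j}/n_j$. The functions $\psi_0=1$ and $\psi_j(t)=\sqrt2\cos\{j\pi(t+1/2)\}$, $j\ge1$, form an orthonormal basis of $L_2[-1/2,1/2]$. In this proof, $X_1,X_2,X_3$ denote the coordinates of $X\in\mathbb R^3$. Give $(T,X)$ the density

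$$1+\sum_{j\ge1}\sigma_j\psi_j(t)\psi_j(x_1)\quad\text{on }[-1/2,1/2]^4.$$

It is smooth and lies in $[1/2,3/2]$. With an independent standard normal $\zeta$, set

$$g_\theta(t,w)=w+\sum_{j\ge1}\theta_j2^{-j}\psi_j(t),\qquad Y=X_2+\sum_{j\ge1}\theta_j2^{-j}\sigma_j\psi_j(X_1)+\zeta.$$

To verify (a), note that $T$ and $X_2$ are independent and uniform. With $\sigma_0=1$,

$$E\{\psi_j(T)\psi_l(X_2)\mid X\}=\sigma_j\psi_j(X_1)\psi_l(X_2),\qquad j,l\ge0.$$

An orthonormal basis is thus mapped to nonzero orthogonal functions, which proves Assumption 2. The same formula shows that $\epsilon=Y-g_\theta(T,X_2)$ satisfies (1). This error is a normal variable plus a bounded one, and $g_\theta$ is smooth.

In terms of the coordinate vectors, $\beta_T=e_1$ and $\gamma_0=e_2$, so $k=0$ and Assumption 1 holds. The series in $Y$ is nonconstant and has zero derivative at the endpoints. It is therefore not affine, and $\beta_Y=(e_1,e_2)$. This proves (a).

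For (b), consider either of the two errors. For an integer $M\ge1$, let

$$F_M=\{\theta:\ P_\theta(\text{error}>M\alpha_n)\le1/8\text{ for all }n\ge M\}.$$

These sets are measurable, and their union contains every $\theta$ at which the error is $O_P(\alpha_n)$. It suffices to show that each is null.

Suppose $\theta,\theta'\in F_M$ differ only in a coordinate $j>M$, and take $n=n_j$. Given $(T,X)$, the two laws of $Y$ are normal with unit variance and means at most $\sqrt2\sigma_j$ apart. The two sample laws are therefore within $n_j\sigma_j\le1/5$ in total variation. So, with $P_\theta$-probability at least $1-1/8-1/8-1/5>1/2$, the estimate is within $M\alpha_n$ of both targets.

The targets are $2^{1-j}S$ apart, where $S$ is $\|\psi_j(T)\|_n$ or $|\psi_j(\widetilde T)|$ according to the error considered. Hence $S\le M/j<1$ with probability above $1/2$. But $\psi_j^2(T)-1=\cos\{2j\pi(T+1/2)\}$ is symmetrically distributed about zero, and so is $S^2-1$. This is a contradiction.

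Thus, for every $j>M$, the set $F_M$ is disjoint from its image $F_M^j$ under flipping coordinate $j$. Their symmetric difference has twice the measure of $F_M$. Approximating $F_M$ in measure by a set that depends on finitely many coordinates shows that the measure of this difference tends to zero as $j\to\infty$. Hence $F_M$ is null. □

In these models the constant choices $\widehat\beta_T=\beta_T$ and $\widehat\beta_Y=\beta_Y$ are admissible initial estimators. Taking $\alpha_n=\rho_n$ refutes (ii) and (iii) for any bandwidth sequences with $\rho_n\to0$.

## 5. Estimation of the personalized dose-response function

A valid error bound must reflect the degree of ill-posedness. Here $\Lambda_n^{-1/2}$ does so, in analogy with the sieve measure of ill-posedness of Blundell et al. (2007). Put

$$\eta_n=\{(b^{-m}+\log n)/n\}^{1/2}.$$

Since $b^2+(nb^m)^{-1/2}\ge n^{-2/(m+4)}\ge n^{-2/5}$, we have $\eta_n=O(\rho_n)$. Call $\xi$ *sub-Gaussian with scale $\sigma$* if $E(e^{t\xi}\mid X)\le e^{\sigma^2t^2/2}$ for all real $t$.

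**Theorem 4** *Under Assumption 1 and (C.1)–(C.5), each of*

$$\|\mathbb W^{1/2}(\widehat V_n-V_n)\|_n,\qquad\Lambda_n^{1/2}\|\widehat V_n-V_n\|_n,\qquad\Lambda_n^{1/2}|\widehat g-g(\widetilde U)|$$

*is $O_P(h+\eta_n^{1/2}+\delta_n)$. If $\epsilon$ is sub-Gaussian, each is $O_P(h+\eta_n+\delta_n)$.*

The proof is in Appendix A. For sub-Gaussian errors and $h=O(n^{-1/(d+3)})$, the bound is $O_P(\rho_n)$. In that range, (ii) and (iii) hold after multiplying the claimed rate by $\Lambda_n^{-1/2}$, and Theorem 3 shows that this factor cannot be dropped.

For larger bandwidths we obtain $h$ where the original has $h^2$. Condition (C.1) makes the density jump at the boundary of its support, where NW bias is generally of first order.

Theorem 4 does not settle whether SPIVE itself is consistent under Assumption 2 alone. Consistency does follow if we add a penalty that enforces compactness, as in Newey and Powell (2003) and Chen and Pouzo (2012). Let $\|f\|_L$ be the larger of the supremum norm and the Lipschitz constant of $f:\mathbb R^{d+1}\to\mathbb R$. Let $\check g$ be a measurable choice of minimizer of

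$$\Psi\{f(\widehat U)\}+\rho_n\|f\|_L^2.$$

Minimizers exist by the Arzelà-Ascoli theorem.

**Theorem 5** *Under Assumptions 1 and 2 and (C.1)–(C.5),*

$$\sup_{(t,x)\in\Omega(T,X)}|\check g(t,\widehat\gamma^\top x)-g(t,\gamma_0^\top x)|=o_P(1).$$

**Proof** Extend $g$ from $\Omega(U)$ so that $\|g\|_L<\infty$. Lemma 1 and (4) in Appendix A give $\Psi\{g(\widehat U)\}=O_P(\rho_n)$. Comparison with $f=g$ yields $\|\check g\|_L=O_P(1)$ and $\|\mathbb H\{\check g(\widehat U)-Y\}\|_n=o_P(1)$. By Lemmas 1 and 2, $\Delta=\check g-g$ then satisfies $\|\mathbb H\Delta(U)\|_n=o_P(1)$.

Fix $f$ with $\|f\|_L<\infty$. By the definition of $\beta_T$, we can write $E\{f(U)\mid X\}=\mu(Z)$. For any Lipschitz function $\ell$,

$$\|\mathbb Hf(U)-\mu(Z)\|_n\le\|\mathbb H\{f(U)-\mu(Z)\}\|_n+\|(I-\mathbb H)\ell(Z)\|_n+C\|(\mu-\ell)(Z)\|_n.$$

The first two terms are $o_P(1)$ by Lemma 2 and (3). The limit of the third can be made arbitrarily small, because Lipschitz functions are dense in $L_2(Z)$. Hence $\|\mathbb Hf(U)\|_n\to\mathcal N(f):=\{E\mu^2(Z)\}^{1/2}$ in probability.

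Both sides are 1-Lipschitz in $f$ for the supremum norm on $\Omega(U)$. The convergence is therefore uniform on $\{\|f\|_L\le M\}$, which is compact in that norm. On the closed subset where $\sup_{\Omega(U)}|f|\ge c>0$, Assumption 2 gives $\mathcal N$ a positive minimum. Since $\|\Delta\|_L=O_P(1)$, it follows that $\sup_{\Omega(U)}|\Delta|=o_P(1)$. Replacing $\gamma_0$ by $\widehat\gamma$ in $\check g$ costs $O_P(\delta_n)$. □

By Theorem 3, no estimator can improve this $o_P(1)$ to a rate valid for all models satisfying these assumptions.

## Appendix A. Complementary proofs

We give three lemmas and then prove Theorem 4. The lemmas assume (C.1), (C.3) and (C.5). Fix $r,\kappa>0$ with $K\ge\kappa$ on $[0,r]$. The first lemma is deterministic and uses the covering argument of Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

**Lemma 1** *Let $\mathbb S$ be the NW matrix, with bandwidth $b\le1$, of any $n$ points in a fixed bounded subset of $\mathbb R^l$. Then $\|\mathbb S\|_S\le C$ and $\|\mathbb S\|^2\le Cb^{-l}$.*

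**Proof** Partition $\mathbb R^l$ into cubes of diameter $rb$, and let $s_i=\max_j\mathbb S_{ij}$. If a cube holds $N$ points, each of them has denominator at least $\kappa N$. The sum of the $s_i$ over that cube is thus at most $\max K/\kappa$.

As $K$ has compact support, each column of $\mathbb S$ involves a bounded number of cubes. The column sums are therefore bounded, and Jensen's inequality gives $\|\mathbb Su\|^2\le\sum_{i,j}\mathbb S_{ij}|u_j|^2\le C\|u\|^2$. At most $Cb^{-l}$ cubes are occupied, so $\|\mathbb S\|^2\le\sum_is_i\le Cb^{-l}$. □

The next lemma allows $\mathbb H$ to depend on the responses through the estimated directions. Its Gaussian averaging step is taken from Hsu et al. (2012).

**Lemma 2** *Let $\xi$ be a function of $(Y,T,X)$ with $E(\xi\mid X)=0$. If $\xi$ is sub-Gaussian with scale $\sigma$, in particular if $|\xi|\le\sigma$, then $\|\mathbb H\xi\|_n=O_P(\sigma\eta_n)$. Here $\xi$ and $\sigma$ may depend on $n$. If instead $\xi$ is fixed and $E\xi^4<\infty$, then $\|\mathbb H\xi\|_n=O_P(\eta_n^{1/2})$.*

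**Proof** Bounded centered variables are sub-Gaussian by Hoeffding's lemma. Rescale so that $\sigma=1$. Let $\mathbb H_B$ be the NW matrix of the $B^\top X_i$, where $B$ ranges over a fixed ball that contains $(\widehat\beta_T,\widehat\gamma)$ with probability tending to one.

The denominators are at least $K(0)$ and $K$ is Lipschitz, so $\|\mathbb H_B-\mathbb H_{B'}\|\le Cn^{3/2}\|B-B'\|/b$. Also $nb\to\infty$ and $\|\xi\|_n=O_P(1)$. At a cost of $O_P(n^{-1/2})$, we may thus restrict $B$ to an $n^{-3}$-net with at most $n^C$ elements.

Condition on the $X_i$, and let $\zeta$ be an independent standard normal vector. By Lemma 1, there is a constant $t>0$ with $t\|\mathbb H_B\|_S^2\le1/2$. Then

$$Ee^{t\|\mathbb H_B\xi\|^2/2}=Ee^{\sqrt t\,\zeta^\top\mathbb H_B\xi}\le Ee^{t\|\mathbb H_B^\top\zeta\|^2/2}=\det(I-t\mathbb H_B\mathbb H_B^\top)^{-1/2}\le e^{t\|\mathbb H_B\|^2}\le e^{Cb^{-m}}.$$

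Markov's inequality and a union bound over the net give $\max_B\|\mathbb H_B\xi\|^2=O_P(b^{-m}+\log n)$, as required.

For the last assertion, let $\xi'$ be $\xi1(|\xi|\le M)$ minus its conditional mean given $X$. Then $|\xi'|\le2M$ and $E(\xi-\xi')^2\le E\xi^4/M^2$. The first part and Lemma 1 give $\|\mathbb H\xi\|_n=O_P(M\eta_n+1/M)$. Take $M=\eta_n^{-1/2}$. □

The third lemma passes from the sample to a new observation. It counts unions of cells, as in Lugosi and Nobel (1996).

**Lemma 3** *The weights $w_j$ are well defined with probability tending to one. For any $u\in\mathbb R^n$ that depends only on the sample, $\sum_jw_ju_j=O_P(1)\|u\|_n$.*

**Proof** Write $w_j=G_j/\sum_lG_l$, where the $G_j$ are the kernel values, and put $\nu=nh^{d+1}\to\infty$. Given the sample, $(\widetilde T,\widehat\gamma^\top\widetilde X)$ has density at most $C$, by (C.1) and the orthonormality of $\widehat\gamma$. So $\sum_jG_j|u_j|$ has conditional mean at most $C\nu\|u\|_n$. It remains to show that $\nu/\sum_jG_j=O_P(1)$.

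Cover the bounded range of $(T,\gamma^\top X)$, over all orthonormal $\gamma$, by at most $Cn/\nu$ disjoint cubes of diameter $rh/2$. Let $\gamma$ range over an $n^{-1}$-net of the orthonormal matrices. There are at most $n^C2^{Cn/\nu}=e^{o(n)}$ events of the form "$(T,\gamma^\top X)$ lies in a given union of cubes". By Hoeffding's inequality, their sample frequencies are uniformly within $o_P(1)$ of their probabilities.

Take the net point nearest to $\widehat\gamma$, and fix $c>0$. The cubes holding fewer than $c\nu$ sample points have total frequency at most $Cc$. With probability at least $1-Cc-o(1)$, the new point therefore shares a cube with at least $c\nu$ sample points. Under $\widehat\gamma$, its distance to each of them is at most $rh/2+C/n\le rh$ for large $n$. Then $\sum_jG_j\ge\kappa c\nu$. Since $c$ is arbitrary, the result follows. □

**Proof of Theorem 4** The entry $\mathbb K_{ij}$ vanishes unless $\|U_i-U_j\|\le C(h+\|\widehat\gamma-\gamma_0\|)$, and similarly for $\mathbb H$. Hence, for fixed Lipschitz functions $f$ and $\ell$,

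$$\|(I-\mathbb K)f(U)\|_n=O_P(h+\delta_n),\qquad\|(I-\mathbb H)\ell(Z)\|_n=O_P(b+\delta_n).\tag{3}$$

Together with Lemma 2, this gives

$$\Psi(V_n)=\|\mathbb H\epsilon\|_n^2+\tau\|(I-\mathbb K)V_n\|_n^2=O_P(\eta_n+h^2+\delta_n^2),\tag{4}$$

with $\eta_n^2$ in place of $\eta_n$ if $\epsilon$ is sub-Gaussian. Put $u=\widehat V_n-V_n$. Since $\widehat V_n$ minimizes the nonnegative quadratic $\Psi$,

$$\Lambda_n\|u\|_n^2\le\|\mathbb W^{1/2}u\|_n^2=\Psi(V_n)-\Psi(\widehat V_n)\le\Psi(V_n).$$

This proves the first two bounds. For the third, Lemma 3 and the argument for (3) give

$$\widehat g-g(\widetilde U)=\sum_jw_ju_j+\sum_jw_j\{g(U_j)-g(\widetilde U)\}=O_P(1)\|u\|_n+O_P(h+\delta_n).$$

Multiply by $\Lambda_n^{1/2}$. This factor is at most one, as testing $\mathbb W$ on a constant vector shows. □

## Appendix B. The Regularity Conditions

Conditions (C.1)–(C.4) restate those of Luo et al. Our upper bounds use neither the second derivatives nor the lower bound on the density.

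**(C.1)** $(T,X)$ has compact support. Its Lebesgue density is bounded, bounded away from zero, and almost everywhere twice differentiable there.

**(C.2)** $g$ is Lipschitz and almost everywhere twice differentiable on the supports of $(T,\gamma^\top X)$ for $\gamma$ near $\gamma_0$. Also $E\epsilon^4<\infty$.

**(C.3)** $K$ is a compactly supported probability density with mean zero.

**(C.4)** $h,b\to0$, $nh^{d+1}\to\infty$ and $nb^{d_Y}\to\infty$.

**(C.5)** $K$ is Lipschitz, $K(0)>0$, and $\rho_n\to0$.

The added condition (C.5) holds, for example, for the Epanechnikov kernel with the bandwidths $h\asymp n^{-1/(d+5)}$ and $b\asymp n^{-1/(m+4)}$ that Luo et al. identify as optimal.

## References

R. Blundell, X. Chen, and D. Kristensen. Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica*, 75:1613–1669, 2007.

X. Chen and D. Pouzo. Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica*, 80:277–321, 2012.

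X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27:497–521, 2011.

L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, 8:231–239, 1980.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360, 2001.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

P. Hall and J. L. Horowitz. Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics*, 33:2904–2929, 2005.

D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012.

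H. Kang, A. Zhang, T. T. Cai, and D. S. Small. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *Journal of the American Statistical Association*, 111:132–144, 2016.

Y. Lin, F. Windmeijer, X. Song, and Q. Fan. On the instrumental variable estimation with many weak and invalid instruments. arXiv:2207.03035, 2023.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24:687–706, 1996.

W. Luo, Y. Zhu, X. Zhang, and L. Lin. A semi-parametric estimation of personalized dose-response function using instrumental variables. *Journal of Machine Learning Research*, 25(86):1–38, 2024.

W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71:1565–1578, 2003.

C. Spiegelman and J. Sacks. Consistent window estimation in nonparametric regression. *Annals of Statistics*, 8:240–246, 1980.
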